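# Density Estimation under Convex Soft Information: Bounding the Hellinger Risk by the Local Risk of Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft information about a density often confines its negative logarithm to a convex set $S$. We show that Gaussian regression provides a guarantee on the value of such information. For every separable convex set $S$ of real-valued functions and every reference measure, we construct an estimator from $\nu$ independent observations. Its squared Hellinger risk is at most a universal constant times the best trade-off between approximation error and $D/\nu$. Here $D$ is, up to constants and a floor of order one, the expected local minimax risk of regression over $S$ on the least favorable subset of the sample points. The result needs no bounds on densities or their ratios and no entropy integral. It loses no logarithmic factor and allows the soft information to be wrong. If $S$ is closed under addition of constants, a converse holds in the worst case over reference measures and designs: the two minimax risks agree up to universal factors and a term $1/\nu$. The estimator is not claimed to be computationally efficient.

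## 1 Introduction

A statistician with few observations must lean on whatever else is known, and would like to know how much that knowledge is worth. Royset and Wets [20] gave a general framework for this situation. They write a density as $h=e^{-s}$ and express *soft information* as a constraint $s\in S$. Smoothness, monotonicity, log-concavity, bounds on the distribution function, and proximity to a reference density all lead to convex sets $S$. Their experiments show large gains from such constraints, but their error bounds leave the size of the gain open. Those bounds concern epi-splines on a fixed mesh. They give the rate $\nu^{-1/2}$ in Kullback-Leibler divergence whatever correct information is imposed, together with an estimate in terms of the diameter of the parameter set.

In Gaussian regression the question has an answer. The minimax risk over a convex set is determined by its local entropy [18]. The risk of least squares at a given point is controlled by a local Gaussian width [9] and by the statistical dimension of the tangent cone [4]. Asymptotic equivalence [19] carries regression results over to densities that are smooth and bounded away from zero, but it fails at low smoothness [8].

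The direct theories for densities each have a restriction. The estimators of Le Cam and Birgé [16, 5, 6] need small covering numbers for Hellinger balls, and these can be infinite because a density may put mass where its neighbors have almost none. The exact rates in [22] concern uniformly bounded convex classes of densities. The constants in [3] grow exponentially with the range of the log-density. Analyses of maximum likelihood, such as [15], and of $\rho$-estimators [1, 2] rest on suprema of empirical processes, which can exceed the minimax rate for large classes [7]. Bounding such suprema by Vapnik-Chervonenkis arguments costs logarithmic factors. Recent work treats mixtures without bounds on density ratios [12] and minimum-distance estimators in Hellinger loss [11].

In this article we remove these restrictions for convex soft information. Theorem 2 provides an estimator $h^\nu$ such that, for independent observations from any distribution $P$,

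$$E\,H^2(P,h^\nu)\le C\inf_{h}\Big\{H^2(P,h)+\frac{D^\nu(h)}{\nu}\Big\}. \tag{1}$$

The infimum is over the densities $h=e^{-s}$ with $s\in S$, and $C$ is universal. The quantity $D^\nu(h)$ measures the difficulty of regression over $S$ *near $s$ and on subsets of the observed points*. Apart from convexity, we assume only that the functions in $S$ are real-valued and that $S$ is separable. Thus a risk bound for any regression procedure, if valid on those subsets, becomes a risk bound for density estimation. Theorem 3 shows that the transfer is sharp in the worst case over reference measures when $S$ is closed under addition of constants. Without convexity the transfer is false.

The main difficulty is that the Hellinger distance hardly notices how large a large log-ratio is. Two densities can be close while their logarithms are arbitrarily far apart in $L^2$, so a local problem for densities is not a local problem for regression. Theorem 1 resolves this: truncating the coordinates of a convex set creates no substantial local entropy beyond that of its coordinate projections. Its proof uses random sampling in the manner of Clarkson and Shor [10] and an entropy bound of Rudelson and Vershynin [21]. Convexity plays a role like that of closure under intersections in learning theory [13]. The estimator combines successive localization [16, 5, 18], a minimum-distance test in the spirit of [24], and the tests of [2].

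Section 2 defines $D^\nu$, develops the geometry, and constructs the estimator. Section 3 proves the error bounds. Section 4 applies them to specific types of soft information.

## 2 Effective Dimension and the Estimator

Let $\mu$ be a $\sigma$-finite measure on a measurable space $\mathcal X$. Throughout, $S$ is a convex set of measurable functions $s:\mathcal X\to\mathbb R$ that is separable in some metric whose convergence implies pointwise convergence. Separability is automatic if $S$ lies in a finite-dimensional space, such as a space of epi-splines, or consists of continuous functions on an open or closed subset of $\mathbb R^d$. The model is

$$\mathcal H=\mathcal H(S,\mu):=\Big\{e^{-s}\ \Big|\ s\in S,\ \int e^{-s}d\mu=1\Big\},$$

which we assume is nonempty. The observations $X^1,\dots,X^\nu$ are independent with a common distribution $P$ that need not belong to the model.

We identify a density with its distribution and set $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. The norm of $L^2(Q)$ is $\|\cdot\|_Q$, the Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is the Euclidean unit ball. A set is *$\varepsilon$-separated* if its points are at mutual distances greater than $\varepsilon$. The letters $c,C$ denote positive universal constants that may change from line to line.

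### 2.1 Effective Dimension

For $K\subset\mathbb R^n$ and a standard normal vector $\xi$, the minimax regression risk is

$$R(K):=\inf_{\hat f}\ \sup_{f\in K}E\|\hat f(f+\xi)-f\|^2 .$$

The next definition involves a small universal constant $c_0$, which is fixed in the proof of Proposition 4.

**Definition 1** (critical size). *For a convex set $K\subset\mathbb R^n$ containing $0$,*

$$\kappa(K):=\inf\{k\ge4\mid R(K\cap\sqrt k\,\mathbb B)\le c_0k\}.$$

If $\kappa(K)>4$, the minimax risk over $K\cap\sqrt{\kappa(K)}\,\mathbb B$ lies between $c_0\kappa(K)$ and $\kappa(K)$. In this sense $\kappa(K)$ is the local minimax risk at the origin.

For a class $F$ of functions and points $x=(x^1,\dots,x^n)$, we write $F(x):=\{(f(x^1),\dots,f(x^n))\mid f\in F\}$.

**Definition 2** (effective dimension). *The effective dimension at $h=e^{-s}\in\mathcal H$ is*

$$D^\nu(h):=E\max_{I\subset\{1,\dots,\nu\}}\kappa\big((S-s)(X^I)\big),\qquad X^I:=(X^i)_{i\in I}.$$

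If the maximum is not measurable, we replace it by a minimal measurable majorant. Clearly $D^\nu(h)\ge4$, and $D^\nu(h)$ is nondecreasing in $\nu$ and in $S$.

**Proposition 1** *Let $K\subset\mathbb R^n$ be convex with $0\in K$.*

*(i) If $k>\kappa(K)$, every $4\sqrt{c_0k}$-separated subset of $K\cap\sqrt k\,\mathbb B$ has at most $e^{\kappa(K)}$ points.*

*(ii) $\kappa(K)\le4+R(K)/c_0$.*

*(iii) $\kappa(K)\le4+\delta(K)/c_0^2$, where $\delta(K):=E\big(\sup\{\langle\xi,f\rangle\mid f\in\mathbb B\cap\operatorname{cone}K\}\big)^2$ is the statistical dimension of the tangent cone at $0$.*

Proof: For (i), suppose the subset has $M$ points, and let $k'\le k$ satisfy the condition in Definition 1. Shrinking toward the origin gives $M$ points in $K\cap\sqrt{k'}\,\mathbb B$ that are $4\sqrt{c_0k'}$-separated. If $\log M\ge k'$, Fano's inequality [23] bounds the risk from below by

$$4c_0k'\Big(1-\frac{k'/2+\log2}{k'}\Big)>c_0k',$$

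a contradiction. Now take the infimum over $k'$.

Item (ii) is immediate. For (iii), let $\hat f$ be the projection of $f+\xi$ on the closure of $K\cap\sqrt k\,\mathbb B$. Then $\|\hat f-f\|^2\le\langle\xi,\hat f-f\rangle$, so the risk is at most $\sqrt{k\delta(K)}$. □

### 2.2 Geometric Tools

**Definition 3** (shattering). *A class $F$ $t$-shatters the points $x^1,\dots,x^v$ if there are levels $z_i$ such that, for each $\sigma\in\{-1,1\}^v$, some $f\in F$ has $\sigma_i(f(x^i)-z_i)\ge t$ for all $i$. The supremum of such $v$ is denoted by $v(F,t)$.*

We regard vectors as functions of their index. If a convex class $t$-shatters some points, its restriction to them contains the cube $z+[-t,t]^v$, because no hyperplane strictly separates a point of that cube from the $2^v$ witnesses. We use the following weakened form of [21, (1.4)].

**Proposition 2** ([21]). *There are universal constants $c_1\le1$ and $C$ such that the following holds. Let $F\subset[-1,1]^n$, $0<\tau\le1$, $d\ge1$, and $v(F,c_1\tau)\le d$. If $M$ points of $F$ have mutual sup-norm distances at least $\tau$, then*

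$$\log M\le Cd\log^2\frac{2(n+d)}{d\tau}.$$

Let $[f]:=\max\{-1,\min\{f,1\}\}$, applied coordinatewise. For $I\subset\{1,\dots,n\}$, let $F_I$ be the projection of $F$ on the coordinates in $I$, and let $\|f\|_I^2:=\sum_{i\in I}f(i)^2$. In the next theorem the hypothesis concerns only vectors of small norm, whereas the conclusion covers vectors with arbitrarily large coordinates.

**Theorem 1** (truncation of convex sets). *For every $\eta>0$ there are $\alpha(\eta)>0$ and $C(\eta)<\infty$ with the following property. Let $F\subset\mathbb R^n$ be convex, $0\in F$, and $\kappa\ge1$. Suppose that for all $I$ and all $k>\kappa$, every $\alpha(\eta)\sqrt k$-separated subset of $F_I\cap\sqrt k\,\mathbb B$ has at most $e^\kappa$ points. Then, for all $k\ge C(\eta)\kappa$, every $\eta\sqrt k$-separated subset of*

$$\{[f]\mid f\in F,\ \|[f]\|^2\le k\}$$

*has at most $e^{\eta k}$ points.*

Proof: We may assume $\eta\le1/10$. Set $\gamma=\eta^2/1000$ and $\beta=\gamma/10$, and choose an integer $\ell$ with $q:=2^{-\ell}\le\beta$. Put

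$$\Gamma=8^\ell,\quad r=\lceil2\Gamma/\beta\rceil,\quad L=4r,\quad \tau=\frac{\eta}{4\sqrt{2\Gamma}},\quad \alpha(\eta)=\min\Big\{\frac{c_1\tau}2,\frac\eta{4L}\Big\}.$$

These numbers depend only on $\eta$. We take $C(\eta)$ sufficiently large in terms of them.

We use Chernoff's inequality in the following form. If weights in $[0,b]$ have sum $W$, then a uniformly random subset of them has sum at most $W/4$ with probability at most $e^{-W/(16b)}$.

Consider two statements, each asserted for every $I\subset\{1,\dots,n\}$.

- $\mathrm A(k)$: If $J$ is a uniformly random subset of $I$, then with probability at least $1-e^{-k/20}$, every $f\in F$ with $\|[f]\|_I^2\ge k$ has $\|[f]\|_J^2\ge k/8$.
- $\mathrm B(k)$: Every subset of $\{[f]\mid f\in F,\ \|[f]\|_I^2\le k\}$ that is $\eta\sqrt k$-separated in $\|\cdot\|_I$ has at most $e^{\gamma k}$ points.

We show that $\mathrm B(k)$ implies $\mathrm A(k)$. We then show that, for $k\ge C(\eta)\kappa$, the validity of $\mathrm A(k')$ for all $k'\ge2k$ implies $\mathrm B(k)$. Since $\mathrm A(k)$ is vacuous for $k>n$, downward induction gives $\mathrm B(k)$ for all $k\ge C(\eta)\kappa$, which proves the theorem.

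Suppose that $\mathrm B(k)$ holds. Shrinking $f$ toward $0$ reduces $|[f]|$, so it suffices to consider those $f$ with $\|[f]\|_I^2=k$. Take a maximal $\eta\sqrt k$-separated set among their truncations. With probability at least $1-e^{\gamma k-k/16}\ge1-e^{-k/20}$, each of its points has $\|\cdot\|_J\ge\sqrt k/2$. Then $\|[f]\|_J\ge(1/2-\eta)\sqrt k\ge\sqrt{k/8}$ for all such $f$. This is $\mathrm A(k)$.

Now suppose that $\mathrm A(k')$ holds for all $k'\ge2k$, but that $\mathrm B(k)$ fails on some $I$. Take $M=\lceil e^{\gamma k}\rceil$ vectors $f_1,\dots,f_M\in F$ from a family that violates it. We thin this family three times and arrive at a contradiction.

*Step 1: a convex set with few large coordinates.* Halve $I$ at random $\ell$ times. The resulting set $J$ contains each index of $I$ independently with probability $q$. Apply $\mathrm A(2k\,8^{\ell-j})$ at the $j$th halving. With probability at least $1-\ell e^{-k/10}$,

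$$f\in F,\ \ \|[f]\|_J^2<k/4\quad\Longrightarrow\quad\|[f]\|_I^2<\Gamma k. \tag{2}$$

Each $f_j$ has at most $k$ coordinates in $I$ of modulus greater than one. The set $J$ misses all of them with probability at least $e^{-2qk}$. Given this event, Markov's inequality shows that $\|f_j\|_J^2\le2qk$ with probability at least $1/2$. Since $e^{-2qk}/2-\ell e^{-k/10}\ge e^{-3\beta k}$, there is a $J$ satisfying (2) for which

$$G:=\{f\in F\mid\|f\|_J^2\le2qk\}$$

contains at least $Me^{-3\beta k}$ of the $f_j$. We keep only these. The set $G$ is convex and contains $0$. By (2), each member of $G$ has fewer than $\Gamma k$ coordinates in $I$ of modulus at least one.

*Step 2: locating the very large coordinates.* Take at most $r$ members $g_l$ of $G$, and let $T$ be the set of $i\in I$ such that $|g_l(i)|>L$ for some $l$. Let $\theta_l$ be independent and uniform on $[0,1]$. Then $g=r^{-1}\sum_l\theta_lg_l$ belongs to $G$. For $i\in T$, conditioning on all but one coefficient shows that $|g(i)|<1$ with probability at most $2r/L=1/2$. Hence $|T|<2\Gamma k$.

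Choose the $g_l$ successively, as long as each adds at least $\beta k$ indices to $T$. Since $r\beta\ge2\Gamma$, this stops in fewer than $r$ steps. We obtain a set $T$ with $|T|<2\Gamma k$ such that

$$|\{i\in I\setminus T\mid|f(i)|>L\}|<\beta k\quad\text{for every }f\in G. \tag{3}$$

*Step 3: the coordinates in $T$.* Suppose that $\{[f]\mid f\in F\}$ $c_1\tau$-shatters $v$ indices. The projection of $F$ on these indices then contains a cube of half-side $c_1\tau$ that lies in $[-1,1]^v$. By the Varshamov-Gilbert bound, this cube has at least $e^{v/8}$ vertices at mutual distances at least $c_1\tau\sqrt v$. The hypothesis of the theorem therefore gives $v\le8\kappa$.

Apply Proposition 2 on $T$ with $d=8\kappa$. The truncated vectors split into cells of sup-norm diameter at most $2\tau$ on $T$. Because $k/\kappa$ is large, there are at most $e^{\beta k}$ cells. We keep the $f_j$ in the most populated cell. Their truncations are within $\eta\sqrt k/2$ of each other in $\|\cdot\|_T$, so they are $\eta\sqrt k/2$-separated in $\|\cdot\|_{I\setminus T}$.

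*Step 4: the coordinates outside $T$.* Let $J'$ be a uniformly random subset of $I\setminus T$. The remaining truncations are $\eta\sqrt k/4$-separated in $\|\cdot\|_{J'}$, except with probability at most $M^2e^{-\eta^2k/256}\le4e^{-\gamma k}$. For each remaining $f_j$, the set $J'$ misses the indices in (3) with probability at least $2^{-\beta k}$. When it does, $\|f_j\|_{J'}\le L\|[f_j]\|_{J'}\le L\sqrt k$.

We have $2^{-\beta k}-4e^{-\gamma k}\ge e^{-\beta k}$, and truncation does not increase distances. So for some $J'$, the set $F_{J'}\cap L\sqrt k\,\mathbb B$ contains at least

$$Me^{-5\beta k}\ge e^{\gamma k/2}>e^\kappa$$

points that are $\eta\sqrt k/4$-separated. This contradicts the hypothesis, since $\alpha(\eta)L\le\eta/4$. □

### 2.3 The Estimator

We need a rule for choosing among countably many densities. The next result is known [6, 2]. We include its short derivation from the inequalities in [2].

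**Proposition 3** *Let $h_1,h_2,\dots$ be positive densities with weights $\Delta_j$ satisfying $\sum_je^{-\Delta_j}\le1$. From $n$ observations one can select an index $\hat\jmath$ such that, for every $P$,*

$$E\,H^2(P,h_{\hat\jmath})\le\inf_j\{60H^2(P,h_j)+600(\Delta_j+1)/n\}.$$

Proof: Let $H_j=H(P,h_j)$ and $\psi_{jk}=(\sqrt{h_k}-\sqrt{h_j})/(\sqrt{h_k}+\sqrt{h_j})$. In our normalization, [2, Proposition 3] states that

$$\int\psi_{jk}\,dP\le2H_j^2-\tfrac3{16}H_k^2,\qquad\int\psi_{jk}^2\,dP\le\tfrac3{\sqrt2}(H_j^2+H_k^2).$$

Put $V_{jk}=\frac1{25}\sum_i\psi_{jk}(X^i)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $Ee^{V_{jk}}\le\exp(nH_j^2/10-nH_k^2/300)$. Consequently

$$W_j:=\sup_k\{V_{jk}+nH_k^2/300-\Delta_k\}$$

satisfies $EW_j\le nH_j^2/10$.

Let $\hat\jmath$ minimize $U_j:=\Delta_j+\sup_k\{V_{jk}-\Delta_k\}$ to within one. We have $U_j\le W_j+\Delta_j$. Since $V_{\hat\jmath j}=-V_{j\hat\jmath}$, we also have $U_{\hat\jmath}\ge nH_{\hat\jmath}^2/300-W_j-\Delta_j$. Combine these inequalities and take expectations. □

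Fix an enumerated countable set $\mathcal H_0\subset\mathcal H$ such that every $h\in\mathcal H$ is the pointwise limit of a sequence in $\mathcal H_0$. By Scheffé's lemma, such a sequence also converges in $H$. Let $\eta\in(0,1)$ be a universal constant, fixed in the proof of Proposition 4, and put $\zeta=(\eta/20)^2$. Define the ramp $\rho(y):=\min\{(y-1)_+,1\}$.

A *refinement* of $g\in\mathcal H_0$ uses two fresh blocks of $n$ observations. Let $P_n$ be the empirical measure of the first block, and set

$$T(h,h'):=\int\rho\Big(\log\frac h{h'}\Big)h\,d\mu-\int\rho\Big(\log\frac h{h'}\Big)dP_n .$$

This statistic is large when $h$ claims mass that the data do not support in the region where $h$ is much larger than $h'$. For $j=0,1,\dots$, let $\varepsilon_j=2^j/\sqrt n$ and $\mathcal B_j=\{h\in\mathcal H_0\mid H(h,g)\le\varepsilon_j\}$.

1. *Prune.* Let $\mathcal C_j=\{h\in\mathcal B_j\mid T(h,h')\le\zeta\varepsilon_j^2\text{ for all }h'\in\mathcal B_j\}$.
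2. *Cover.* Following the enumeration of $\mathcal H_0$, greedily list a maximal $\eta\varepsilon_j$-separated subset of $\mathcal C_j$. Give its $i$th member the weight $2\log(i+1)+2\log(j+2)$.
3. *Select.* Pool the lists and add $g$ with weight one. Apply Proposition 3 with the second block, and call the result $g'$.

The estimator $h^\nu$ starts from any member of $\mathcal H_0$ and refines it with $n=1,2,4,\dots$ for as long as the $\nu$ observations suffice. All choices are made within a countable set and are measurable. The procedure requires no knowledge of $D^\nu$.

## 3 Error Bounds and Their Sharpness

We first show that a refinement contracts the error until it reaches the level in (1).

**Proposition 4** *The universal constants $\eta$ and $c_0$ can be chosen so that, for all $g\in\mathcal H_0$, $\bar h\in\mathcal H$, and $n\le\nu$,*

$$E\,H^2(g',\bar h)\le\tfrac14H^2(g,\bar h)+C\big(H^2(P,\bar h)+D^\nu(\bar h)/n\big).$$

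Proof: Let $a=\log(1/\zeta)\ge2$. We take $\eta_1$ sufficiently small in terms of $\eta$ and set $c_0=\alpha(\eta_1)^2/16$. We then take $A$ sufficiently large in terms of $\eta$ and $\eta_1$. The value of $\eta$ is fixed at the end.

Write $\bar h=e^{-\bar s}$, $b=H(P,\bar h)$, and $D=D^\nu(\bar h)$. Let $\varepsilon=\varepsilon_j$ be the least radius that exceeds

$$\max\{H(g,\bar h),\ Ab,\ A\sqrt{D/n}\}. \tag{4}$$

Then $\varepsilon$ is at most twice this maximum. We drop the index $j$ from $\mathcal B_j$ and $\mathcal C_j$.

Let $F=\bar s-S$, and let $\kappa_n$ be the maximum of $\kappa(F(X^I))$ over subsets $I$ of the first block. Then $E\kappa_n\le D$. By Proposition 1(i), Theorem 1 applies to the restriction of $F$ to that block, with parameters $\eta_1$ and $\kappa_n$.

For $h\in\mathcal B$, the function $a^{-1}\log(h/\bar h)$ belongs to $F$. Let $u_h$ be its truncation. For any bounded $\varphi$,

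$$\big|\|\varphi\|_P-\|\varphi\|_{\bar h}\big|\le b\sup|\varphi|,\qquad\Big|\int\varphi\,dP-\int\varphi\bar h\,d\mu\Big|\le b(\|\varphi\|_P+\|\varphi\|_{\bar h}). \tag{5}$$

Since $\min\{|y|,1\}\le2|e^y-1|$ and $H(h,\bar h)\le2\varepsilon$, we obtain $\|u_h\|_{\bar h}\le4\varepsilon$ and $\|u_h\|_P\le5\varepsilon$.

*Step 1: the pruning statistics are accurate.* Define

$$Z:=\sup_{h\in\mathcal B,\ \pm}\Big|\int\rho\Big(\pm\log\frac h{\bar h}\Big)(dP_n-\bar h\,d\mu)\Big|.$$

We claim that $Z<\zeta\varepsilon^2$ with probability at least $1-\eta^2$.

Note that $\rho(\pm\log(h/\bar h))=\rho(\pm au_h)$. Let $\phi(u)$ be any of the three maps $u^2$, $a^{-2}\rho(au)$, and $a^{-2}\rho(-au)$. On $[-1,1]$ each satisfies

$$|\phi(u)|\le|u|,\qquad|\phi(u)-\phi(u')|\le|u-u'|(|u|+|u'|).$$

For the ramps, the second inequality holds because $\rho$ vanishes on $[-1,1]$. Put

$$Z_\phi=\sup_{h\in\mathcal B}\Big|\int\phi(u_h)\,d(P_n-P)\Big|,\qquad W^2=\max\Big\{\varepsilon^2,\ \sup_{h\in\mathcal B}\|u_h\|_{P_n}^2,\ \frac{C(\eta_1)\kappa_n}n\Big\}.$$

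By Theorem 1, the set of functions $u_h$ contains an $\eta_1W$-net in $L^2(P_n)$ with at most $\exp(\eta_1nW^2)$ members. Replacing $u_h$ by its nearest net point changes $\phi(u_h)$ by at most $2\eta_1W^2$ in $L^1(P_n)$. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$EZ_\phi\le2E\Big\{2\eta_1W^2+W\sqrt{2(\log2+\eta_1nW^2)/n}\Big\}\le8\sqrt{\eta_1}\,EW^2,$$

where we used $\eta_1n\varepsilon^2\ge1$.

Taking $\phi(u)=u^2$ yields $EW^2\le26\varepsilon^2+8\sqrt{\eta_1}\,EW^2$. Since $EW^2$ is finite, $EW^2\le52\varepsilon^2$. The other two maps and (5) now give

$$EZ\le832a^2\sqrt{\eta_1}\,\varepsilon^2+9ab\varepsilon\le\eta^2\zeta\varepsilon^2 .$$

The claim follows from Markov's inequality.

*Step 2: pruning removes excess mass.* Suppose that $Z<\zeta\varepsilon^2$. Let $\bar h_l\in\mathcal H_0$ converge pointwise to $\bar h$. These densities eventually belong to $\mathcal B$. Since $\rho$ is bounded and Lipschitz, $T(\bar h_l,h')\to T(\bar h,h')$ uniformly in $h'$. Also $T(\bar h,h')\le Z$ for $h'\in\mathcal B$. Hence $\bar h_l\in\mathcal C$ for large $l$, and the list for radius $\varepsilon$ contains a density within $2\eta\varepsilon$ of $\bar h$.

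For any $h\in\mathcal C$, we have $T(h,\bar h)=\lim_lT(h,\bar h_l)\le\zeta\varepsilon^2$. Therefore

$$\int(h-e^2\bar h)_+\,d\mu\le\int\rho\Big(\log\frac h{\bar h}\Big)(h-\bar h)\,d\mu\le T(h,\bar h)+Z\le2\zeta\varepsilon^2 .$$

So $\mathcal C$ is contained in the nonrandom set $\mathcal B^*:=\{h\in\mathcal B\mid\int(h-e^2\bar h)_+d\mu\le2\zeta\varepsilon^2\}$.

*Step 3: the list is short.* For $h\in\mathcal B^*$, compare $\sqrt h$ with $\sqrt{\bar h}\,\min\{e^{au_h/2},e\}$. The two functions differ in only two regions. Where $h>e^2\bar h$, their squared difference is at most $h-e^2\bar h$. Where $h<\zeta\bar h$, it is at most $\zeta\bar h\le4\zeta(\sqrt h-\sqrt{\bar h})^2$. Their distance in $L^2(\mu)$ is thus at most $\sqrt{18\zeta}\,\varepsilon\le\eta\varepsilon/4$.

The map $u\mapsto\min\{e^{au/2},e\}$ has Lipschitz constant $ae/2$. It follows that if $h,h'\in\mathcal B^*$ and $H(h,h')>\eta\varepsilon$, then $\|u_h-u_{h'}\|_{\bar h}>\eta\varepsilon/(3a)$. By (5),

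$$\|u_h-u_{h'}\|_P>\frac{\eta\varepsilon}{4a}.$$

Let $\sigma=\eta^2/(2000a^2)$, and suppose that $\mathcal B^*$ has an $\eta\varepsilon$-separated subset of size $M=\lceil\exp(\sigma n\varepsilon^2)\rceil$. By Chernoff's inequalities, all of its distinct members $h,h'$ satisfy

$$\|u_h\|_{P_n}^2\le50\varepsilon^2,\qquad\|u_h-u_{h'}\|_{P_n}^2>\frac{\eta^2\varepsilon^2}{32a^2},$$

except with probability at most

$$Me^{-8n\varepsilon^2}+M^2\exp\big(-\eta^2n\varepsilon^2/(512a^2)\big)\le1/4.$$

Moreover, $\kappa_n\le4D$ with probability at least $3/4$. Take a sample with both properties. Theorem 1 with $k=50n\varepsilon^2$ gives $M\le\exp(50\eta_1n\varepsilon^2)$, provided $\eta_1\le\eta/(40a)$. This is a contradiction when $\eta_1<\sigma/50$.

Thus, on the event $Z<\zeta\varepsilon^2$, the list has at most $\exp(\sigma n\varepsilon^2)$ members. Since $4^j=n\varepsilon^2\ge A^2$, all their weights are at most $\eta^2n\varepsilon^2$.

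*Step 4: selection.* Apply Proposition 3 conditionally on the first block. If $Z<\zeta\varepsilon^2$, compare with the list member found in Step 2. Otherwise, which happens with probability at most $\eta^2$, compare with $g$. Since $b\le\eta\varepsilon$ and $1/n\le\eta^2\varepsilon^2$, we find that

$$E\,H^2(g',\bar h)\le C_2\eta^2\varepsilon^2,$$

where $C_2\ge1$ is a numerical constant that does not depend on $\eta$, $\eta_1$, or $A$. Choose $\eta=1/(4\sqrt{C_2})$ and recall (4). □

**Theorem 2** (finite sample error). *For every separable convex set $S$ as in Section 2, every $\mu$ with $\mathcal H\neq\emptyset$, every distribution $P$, and every $\nu\ge1$, the estimator $h^\nu$ belongs to $\mathcal H$ and satisfies*

$$E\,H^2(P,h^\nu)\le C\inf_{h\in\mathcal H}\Big\{H^2(P,h)+\frac{D^\nu(h)}\nu\Big\}$$

*with a universal constant $C$. The bound remains valid if $D^\nu(e^{-s})$ is replaced by either of*

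$$1+E\max_IR\big(S(X^I)\big),\qquad1+E\max_I\delta\big((S-s)(X^I)\big).$$

Proof: Fix $\bar h\in\mathcal H$. The number $J$ of refinements is the largest integer with $2^{J+1}-2\le\nu$, so $2^J>\nu/4$. Each refinement uses observations that are independent of its input. Iterating Proposition 4 gives

$$E\,H^2(h^\nu,\bar h)\le2\cdot4^{-J}+C\sum_{i=1}^J4^{i-J}\big(H^2(P,\bar h)+2^{1-i}D^\nu(\bar h)\big).$$

The right side is at most $C(H^2(P,\bar h)+D^\nu(\bar h)/\nu)$. The triangle inequality gives the first conclusion. Proposition 1(ii) and (iii) give the second. □

For a fixed $\mu$, Theorem 2 is only an upper bound. For instance, $S$ may permit changes on $\mu$-null sets, which matter for regression but not for densities. We next show that the bound has the right order for each $S$ closed under addition of constants, in the worst case over $\mu$. The intermediate result is a local version, for convex sets, of the entropy bounds in [17, 21].

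**Proposition 5** *If $K\subset\mathbb R^n$ is convex and $v(K,t)\le d$ with $t>0$ and $d\ge1$, then $R(K)\le C(nt^2+d)$.*

Proof: At the cost of doubling $t$, we may assume that $K$ is closed. Let $M(\varepsilon)$ be the largest size of an $\varepsilon/c_*$-separated subset of $K\cap(f+\varepsilon\mathbb B)$ over $f\in K$, where $c_*$ is a sufficiently large universal constant. By [18, Theorem 2.11 and Section 5],

$$R(K)\le C\sup\{\varepsilon^2\mid\varepsilon^2\le\log M(\varepsilon)\}.$$

Put $\tau=t/c_1$. It suffices to show that $\log M(\varepsilon)\le Cd$ for $\varepsilon\ge2c_*\tau\sqrt n$. We translate the center of the ball to $0$ and write

$$\Delta(f,f'):=\|(|f-f'|-\tau)_+\|.$$

*Step 1: vectors under a common envelope.* Let $w\in(0,\infty)^n$ and $\Lambda\ge2$. Truncate the members of $K$ coordinatewise to $[-w,w]$, which does not increase $v(\cdot,t)$. We claim that if $M$ truncated vectors satisfy $\Delta>\|w\|/\Lambda$ pairwise, then

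$$\log M\le Cd\log^2\Lambda. \tag{6}$$

Let $y_i=\max\{\tau,w_i/(2\Lambda)\}$, and let $Q$ give mass $w_i^2/\|w\|^2$ to the index $i$. For a pair $u,u'$, let $U=\{i\mid|u(i)-u'(i)|\ge y_i\}$. Then

$$\|w\|/\Lambda<\Delta(u,u')\le\|w\|/(2\Lambda)+2\|w\|\sqrt{Q(U)},$$

so $Q(U)>1/(16\Lambda^2)$. By the union bound, some sample of $\lceil32\Lambda^2\log M\rceil$ indices meets $U$ for every pair.

On these indices, divide coordinate $i$ by $2\Lambda y_i$. The resulting vectors are bounded by one and have mutual sup-norm distances at least $1/(2\Lambda)$. They shatter at most $d$ indices at scale $c_1/(2\Lambda)$. Proposition 2 gives

$$\frac{\log M}d\le C\log^2\Big(4\Lambda\Big(2+32\Lambda^2\,\frac{\log M}d\Big)\Big),$$

which implies (6).

*Step 2: an average supplies an envelope for its terms.* Let $N(B)$ be the largest size of a subset of $K\cap\varepsilon\mathbb B$ with $\Delta>\varepsilon/B$ pairwise. Let $r=32$ and $B\ge2^{20}$. Take such subsets $\mathcal N$ for $B$ and $\mathcal N'$ for $B^4$, both of the largest size.

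Given $(f_1,\dots,f_r)\in\mathcal N^r$, let $g=r^{-1}\sum_l\theta_lf_l$, with $\theta_l$ independent and uniform on $[0,1]$. Then $g\in K\cap\varepsilon\mathbb B$. Set $\lambda=1/(128r^2B^2)$. For each $i$ and $l$, the event $|g(i)|<\lambda|f_l(i)|$ has probability at most $2r\lambda$. So some choice of the $\theta_l$ gives

$$\sum_l\big\|f_l\,1_{\{|g|<\lambda|f_l|\}}\big\|^2\le2r^2\lambda\varepsilon^2=\Big(\frac\varepsilon{8B}\Big)^2.$$

By maximality, there is $g'\in\mathcal N'$ with $\Delta(g,g')\le\varepsilon/B^4$. For $w=(|g'|+\tau)/\lambda$ and every $l$,

$$\|(|f_l|-w)_+\|\le\frac\varepsilon{8B}+\frac\varepsilon{\lambda B^4}\le\frac\varepsilon{4B}. \tag{7}$$

Now fix $g'$, and consider all members of $\mathcal N$ that satisfy the bound $\varepsilon/(4B)$ in (7). Their truncations to $[-w,w]$ have $\Delta>\varepsilon/(2B)$ pairwise. Since $\|w\|\le2\varepsilon/\lambda$, we have $\varepsilon/(2B)\ge\|w\|/B^4$. By (6), there are at most $\exp(Cd\log^2B)$ such members. Counting the $r$-tuples yields

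$$\log N(B)\le\tfrac1{32}\log N(B^4)+Cd\log^2B.$$

Iterate this inequality. The additive terms form a geometric series with ratio $16/32$. The remainder tends to zero by the volume bound $N(B)\le(3B)^n$. Hence $\log N(B)\le Cd\log^2B$.

Finally, $\varepsilon/c_*$-separated points have $\Delta>\varepsilon/(2c_*)$ pairwise. Taking $B=\max\{2^{20},2c_*\}$ completes the proof. □

Define the worst-case minimax risks for the two problems by

$$\mathcal M^\nu(S):=\sup_\mu\ \inf_{\hat h}\ \sup_{h\in\mathcal H(S,\mu)}E_hH^2(h,\hat h),\qquad\mathcal G^\nu(S):=\frac1\nu\ \sup_{n\le\nu,\ x\in\mathcal X^n}R(S(x)).$$

The first supremum is over all $\sigma$-finite $\mu$ with a nonempty model. We write $\asymp$ for equality up to universal factors.

**Theorem 3** (worst-case equivalence). *Suppose that $S$ is separable, convex, and closed under addition of constants. For every $\nu\ge1$,*

$$\mathcal M^\nu(S)+\frac1\nu\ \asymp\ \mathcal G^\nu(S)\ \asymp\ r^\nu:=\min\Big\{1,\ \inf_{t>0}\Big(t^2+\frac{v(S,t)}\nu\Big)\Big\}.$$

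Proof: A one-point design shows that $\mathcal G^\nu\ge1/\nu$. Theorem 2 then gives $\mathcal M^\nu+1/\nu\le C\mathcal G^\nu$. Proposition 5 and the trivial bound $R(K)\le n$ give $\mathcal G^\nu\le Cr^\nu$. It remains to show that $r^\nu\le C(\mathcal M^\nu+1/\nu)$.

For $t^2=r^\nu/2$, we have $v(S,t)\ge\nu r^\nu/2$. If $v(S,t)=1$, we are done. Otherwise $S$ $t$-shatters $2j$ points for some $j\ge\nu r^\nu/6$. Call these points $x^i$ and their levels $z_i$, and group the points in pairs.

Let $\mu=\sum_ie^{z_i}\delta_{x^i}$ and $\theta^2=r^\nu/24$. The model contains all $2^j$ distributions that give the two points of each pair the masses $e^{\pm\theta}/(2j\cosh\theta)$, in either order. Two of these distributions that differ on $l$ pairs have squared Hellinger distance $l\omega/j$, where

$$\omega=2(1-1/\cosh\theta)\in[\theta^2/2,\theta^2].$$

Since $\nu\omega/j\le1/4$, the $\nu$-fold products of neighboring distributions are within $1/2$ in total variation. By Assouad's lemma [23], every decision rule errs on at least $j/4$ pairs on average. Rounding an estimator to the nearest of these distributions at most doubles its Hellinger error. Hence $\mathcal M^\nu\ge\omega/16\ge r^\nu/768$. □

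Convexity cannot be dropped from Theorems 2 and 3. Take the $2^j$ distributions in the last proof with $z_i=0$, $j=8\nu$, and $\theta$ very large. Let $S$ consist of their negative logarithms and all shifts of these by constants. The same argument bounds the minimax Hellinger risk from below by $\omega/16$, which is close to $1/8$. In regression, each $s\in S$ takes only two values, a distance $2\theta$ apart. Splitting the observations into at most two clusters and averaging within each gives $R(S(x))\le3$ for large $\theta$, on every design with at most $\nu$ points. Thus $\mathcal G^\nu\le3/\nu$, while $\mathcal M^\nu$ stays bounded away from zero.

## 4 Soft Information

Theorem 2 reduces the assessment of convex soft information to a calculation in regression. We illustrate this with constraints of the kinds considered in [20]. Every bound below holds for every reference measure.

**Combining information.** Suppose that $S'\subset S$ are convex and both contain $s$. The effective dimension of $S'$ at $e^{-s}$ is no larger than that of $S$. So adding correct convex information never weakens the guarantee. This applies, for example, to pointwise bounds on the density, bounds on the distribution function, upper bounds on even moments, and a constraint $d_{KL}(h^{\rm ref}\|e^{-s})\le\phi$. Incorrect information is paid for through the Hellinger approximation error in (1).

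**Mesh and order.** For epi-splines of order $p$ on $N$ segments, Proposition 1(iii) gives $D^\nu\le C(p+2)N$. The constant does not depend on the mesh or on the true parameter. The bounds that follow do not involve $N$, so refining the mesh does not inflate them.

**Monotonicity and log-concavity.** Suppose that $\mathcal X$ is an interval and $P$ has no atoms. On any $n$ distinct points, the cone of monotone functions has statistical dimension at most $\log(en)$. The cone of convex functions has statistical dimension at most $8\log(en)$; see [4, (1.22) and Theorem 4.1]. Statistical dimension is monotone under inclusion and additive over products.

Let $S$ consist of nondecreasing functions, and let $\mathcal H_j$ be the set of members of $\mathcal H$ that are constant on each interval of some partition into $j$ intervals. Alternatively, let $S$ consist of convex functions, and let $\mathcal H_j$ be the set of members that are log-affine on each such interval. In both cases,

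$$E\,H^2(P,h^\nu)\le C\min_{1\le j\le\nu}\Big\{\inf_{h\in\mathcal H_j}H^2(P,h)+\frac j\nu\log\frac{e\nu}j\Big\}.$$

The corresponding log-concave bounds in [1] and [14] carry the logarithm to the powers $3$ and $5/4$, respectively. Those results also allow an unknown support, and [14] treats maximum likelihood in a stronger loss. The present bound continues to hold when any further convex constraints are imposed.

**Fisher information and related quantities.** Suppose that every $s\in S$ is absolutely continuous on $[0,1]$ with $\int|s'|\le L$. This follows from $|h'/h|\le L$, and also from $\int(h'/h)^2\le L^2$. Comparing the two alternating sign patterns on $v$ shattered points gives $4t(v-1)\le2L$. By Propositions 1 and 5,

$$D^\nu(h)/\nu\le C\big(\nu^{-1}+(L/\nu)^{2/3}\big).$$

The dependence on $L$ is polynomial, although density ratios in the model can be exponentially large in $L$.

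**Several variables.** Suppose that every $s\in S$ is $L$-Lipschitz on $\mathbb R^d$. Points that are $t$-shattered are at mutual distances at least $2t/L$. Let $N_t$ be the largest number of *sample* points with this property. Then

$$D^\nu(h)/\nu\le C\inf_{t>0}\{t^2+EN_t/\nu\}.$$

This bound adapts to the region that the data occupy and requires no bounded support. On the unit cube it is at most a constant, depending only on $d$, times $\nu^{-1}+(L^d/\nu)^{2/(d+2)}$. It includes the dimensions $d>2$, where the entropy integral diverges.

**Questionable information.** Let $S_1,S_2,\dots$ be competing convex descriptions of the density, and let $\nu\ge2$. Compute the estimator for each of them on half of the sample. Then apply Proposition 3 to the other half, with weights $2\log(j+1)$. The resulting estimator satisfies (1) for every $S_j$ simultaneously, with the additional term $C\log(j+1)/\nu$.
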